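\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hout}{H^{\mathrm{out}}}
\newcommand{\Cout}{C^{\mathrm{out}}}
\renewcommand{\phi}{\varphi}

\title{The Worst-Case Cost of Validating Least Squares Monte Carlo for Dynamic Monetary Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression estimate of a recursively defined value is usually judged by its one-step errors on fresh scenarios, although these errors may be amplified at every date. We ask how many simulations are needed to certify that such an estimate does not understate the initial value by more than a fixed amount, in the worst case over Markov models with bounded cash flows and horizon $T$. For every law-invariant monetary utility function that is $L^1$-Lipschitz and positively homogeneous, convex or not, the answer is $\exp(TH+o(T))$, where $H$ is the value of a one-period minimax problem. Without homogeneity, the same rate is approached as the bound on the cash flows grows. For a risk measure with bounded spectrum $m$ we have $H=\int m\log m$, and this is also the worst-case rate for computing the value from subexponentially many uniformly accurate basis functions. For Cost-of-Capital valuation with Value-at-Risk and a positive tolerance in the default probability, the rate is an explicit binary relative entropy. In contrast, in the Lipschitz case, polynomially many simulations suffice to select an accurate value from a list of fits that contains a uniformly accurate one.
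\end{abstract}

{\bf keywords:} Monte Carlo algorithms, model validation, multi-period valuation, dynamic utility functions, relative entropy

\section{Introduction}

Time-consistent risk measures and insurance valuations are computed backwards in time, one period after another (see e.g. \cite{CK11}, \cite{ELL17}). For a Markov chain $(S_t)_{t=0}^T$ and a cash flow $L_t=g_t(S_t)$, the quantity of interest is $V_0$, where
\begin{align}\label{eq:rec}
V_t=\phi_t(L_{t+1}+V_{t+1}),\quad V_T=0,
\end{align}
and $\phi_t$ applies a law-invariant monetary utility function $\phi$ to the conditional law given $S_t$. Engsner \cite{E21} proved consistency of the Least Squares Monte Carlo (LSM) algorithm for \eqref{eq:rec} and applied it to Cost-of-Capital valuation. Consistency does not tell the user whether the number produced by a particular run is right. The fitted value functions $U_t$ are therefore checked in \cite{E21} on new scenarios, by estimating the residuals $\Delta_t=\phi_t(L_{t+1}+U_{t+1})-U_t$. The link between these residuals and the error in the value is the bound
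\begin{align}\label{eq:old}
|U_0-V_0|\leq\sum_{t=0}^{T-1}K^t\Vert\Delta_t\Vert_2
\end{align}
of \cite[Remark 3]{E21}, where $K$ is a Lipschitz constant of $\phi$. For capital requirements given by expected shortfall at the $1\%$ level, the constant obtained there is $K=200$. For Value-at-Risk there is none. As is pointed out in \cite{E21}, this leaves it unclear what a successful check proves.

We determine the exact exponential rate at which the cost of a valid check grows with $T$. The check may be any randomized procedure, and it may choose its scenarios adaptively. For Lipschitz $\phi$ and bounded cash flows, the worst-case rate is the value $H$ of a one-period game in which the validator chooses a sampling distribution and an opponent chooses where to hide an error (Theorem \ref{thm:main}; if $\phi$ is not positively homogeneous, $H$ is approached as the bound on the cash flows grows). Convexity is not assumed, which matters because limited liability makes Cost-of-Capital valuation non-convex in general. For convex $\phi$ the rate is a maximal relative entropy, and importance sampling cannot lower it. In the expected shortfall example above, with a cost-of-capital rate of $6\%$, the cost grows asymptotically by a factor $1.07$ per date. We also find the rate for Value-at-Risk when a tolerance in the default probability is allowed (Theorem \ref{thm:var}).

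For optimal stopping, a fitted value function can be certified by duality, with one layer of inner simulation (\cite{R02}, \cite{HK04}, \cite{AB04}). This approach is extended to convex dynamic programs in \cite{BSZ17}, and a statistical upper bound for a class of nested convex risk measures is given in \cite{GSC23}. Our lower bounds limit what any such method can achieve when the model is a black box. The validation of a single regression is treated in \cite{CG21} and \cite{BCGNS22}. Multilevel methods for nested expectations (\cite{SW23}, \cite{SHK26}) address the dependence on the accuracy for a fixed horizon. The sample complexity results of \cite{DKZ25} for iterated expected shortfall, and the exponential lower bounds of \cite{MT25} for the entropic risk measure, concern finite state spaces. We know of no earlier determination of the rate in $T$ for the problem studied here.

Several ideas are borrowed. Replacing the model by a sampled tree is due to \cite{KMN02}. The duality between randomized verifiers and randomly hidden perturbations, and its behaviour under composition, were studied for Boolean functions in \cite{A08} and \cite{GSS16}. That relative entropy governs sample sizes under a change of measure is the theme of \cite{CD18}. The difficulty particular to \eqref{eq:rec} is that errors have a size. The best sampling distribution depends on this size, which the validator does not know and which changes along a path. We show that it can be tracked at subexponential cost.

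Section \ref{sec:setup} defines the validation problem and Section \ref{sec:results} states the results. Section \ref{sec:alg} describes the procedure that attains the rates and evaluates them for regulatory parameters. Section \ref{sec:concl} concludes, and the proofs are collected in Section \ref{sec:proofs}.

\section{Mathematical setup}\label{sec:setup}

\begin{definition}
A (law-invariant) monetary utility function is a real functional $\phi$ of bounded random variables that depends only on their law, is nondecreasing, and satisfies $\phi(0)=0$ and $\phi(Y+c)=\phi(Y)+c$ for $c\in\R$. It is Lipschitz if $|\phi(X)-\phi(Y)|\leq K\E|X-Y|$ for some constant $K$.
\end{definition}

As in \cite{E21}, $Y$ is a liability, so that large values are unfavourable. For $y\in\R^n$ we write $\phi(y)$ for the value of $\phi$ at the law giving mass $1/n$ to each coordinate of $y$. Our examples are the spectral risk measures
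\begin{align}\label{eq:spectral}
\phi(Y)=\int_0^1F_Y^{-1}(u)m(u)\,du,
\end{align}
with $m$ a bounded nondecreasing probability density, and the Cost-of-Capital mappings
\begin{align}\label{eq:coc}
\phi(Y)=R(Y)-\kappa\E[(R(Y)-Y)^+],\quad \kappa=\frac1{1+\eta},\quad\eta>0.
\end{align}
The mappings \eqref{eq:spectral} are Lipschitz, and so is \eqref{eq:coc} if the capital requirement $R$ is spectral \cite[Lemmas 4 and 5]{E21}. All of them are positively homogeneous. Expected shortfall at level $\alpha$ has $m=\alpha^{-1}\I_{(1-\alpha,1)}$.

\subsection{The validation framework}

A \emph{model} consists of a Markov chain with $S_t$ taking values in a Borel set $\calS_t\subset\R^d$, with $S_0$ constant, and Borel functions $g_t:\calS_t\to[-B,B]$. The dimension $d$ is arbitrary. For a function $f$ on $\calS_{t+1}$, let $\phi_{t,s}(f)$ be the value of $\phi$ at the law of $f(S_{t+1})$ given $S_t=s$. The recursion \eqref{eq:rec} then reads $V_t(s)=\phi_{t,s}(g_{t+1}+V_{t+1})$, and $|V_t|\leq B(T-t)$.

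A \emph{fit} is a sequence of Borel functions $U_t$ on $\calS_t$ with $|U_t|\leq B(T-t)$, for instance the truncated output of an LSM algorithm. Its residuals are
\begin{align*}
\Delta_t(s):=\phi_{t,s}(g_{t+1}+U_{t+1})-U_t(s).
\end{align*}
We write $V_0$ and $U_0$ for the values at $S_0$.

A \emph{procedure} is a randomized algorithm that knows $\phi$, $T$, $B$, the state spaces, $S_0$ and the fit, and learns about the model through \emph{calls}. A call either evaluates $g_t$ at a chosen state, or draws a successor of a chosen state and returns it with its cash flow. Calls may depend on the results of earlier calls. The cost of a procedure is the largest number of calls it can make. Other computations are not counted.

\begin{definition}\label{def:valid}
Let $\eps>0$. A procedure validates with accuracy $\eps$ if, for every model and every fit,
\begin{itemize}
\item[(i)] it accepts with probability at least $2/3$ if $\Delta_t(s)\leq\eps/(8T)$ for all $t$ and $s$;
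\item[(ii)] it rejects with probability at least $2/3$ if $V_0>U_0+\eps$.
\end{itemize}
The least cost of such a procedure is denoted by $C_T=C_T(\phi,\eps,B)$.
\end{definition}

An \emph{out-of-sample} procedure draws a fixed number of independent paths of $S$ and a fixed number of further successors of each state on these paths, and makes no other calls. Thus it samples from the law of the chain, as the validation in \cite{E21} does. Let $\Cout_T$ be the least cost of an out-of-sample procedure satisfying Definition \ref{def:valid}.

Definition \ref{def:valid} takes the view of a supervisor, who must rule out that the liability is understated. The two-sided problem is covered by Corollary \ref{cor:two}. All our lower bounds for validation remain true if (i) is required only for the exact fit $U=V$.

\subsection{The one-period problem}

Let $\Sigma_n$ be the set of probability vectors in $\R^n$ and let $u_n=(1/n,\dots,1/n)$. For $y\in\R^n$, $\lambda>0$ and $\nu\in\Sigma_n$, put
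\begin{align*}
G(y,\lambda,\nu):=\sup_{w\in\R^n}\Big\{\frac{\phi(y+\lambda w)-\phi(y)}{\lambda}-\log\sum_{i=1}^n\nu_ie^{w_i}\Big\}.
\end{align*}
Here $y$ represents the fitted values at $n$ equally likely successors, $\nu$ the probabilities with which the validator visits them, and $\lambda w$ the hidden errors.

\begin{definition}
The validation rate and the out-of-sample rate of $\phi$ are
\begin{align*}
H(\phi):=\sup_{n,y,\lambda}\ \min_{\nu\in\Sigma_n}G(y,\lambda,\nu),\qquad
\Hout(\phi):=\sup_{n,y,\lambda}\ G(y,\lambda,u_n).
\end{align*}
\end{definition}

Since $G$ is lower semicontinuous and $\Sigma_n$ is compact, the minimum is attained and a minimizer $\nu(y,\lambda)$ can be chosen measurably. Taking $w=0$ shows that $0\leq H\leq\Hout$.

\section{Complexity results}\label{sec:results}

Throughout, $\phi$, $\eps$ and $B$ are fixed and $T\to\infty$. Implied constants may depend on the fixed parameters, but not on the model, its dimension or the fit. We write
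\begin{align*}
\kl(a,b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\end{align*}

\subsection{General complexity results}

Our main result reduces the $T$-period problem to the one-period problem.

\begin{theorem}\label{thm:main}
Let $\phi$ be a Lipschitz monetary utility function, $H=H(\phi)$ and $\eps>0$.
\begin{itemize}
\item[(a)] For every $B>0$, $C_T\leq\exp\big(TH+O(T^{2/3}\log^2T)\big)$.
\item[(b)] For every $h\in(0,H)$ there are $B_0,c>0$ such that $C_T\geq ce^{Th}$ for all $B\geq B_0$ and all large $T$.
\item[(c)] If $\phi$ is positively homogeneous, then $\lim_{T\to\infty}T^{-1}\log C_T=H$ for every $B>0$.
\end{itemize}
The same statements hold with $\Cout_T$ and $\Hout(\phi)$ in place of $C_T$ and $H(\phi)$.
\end{theorem}

\begin{remark}
The models behind the lower bound are simple. The state records a sequence of independent uniform variables on a finite set, and the procedure may know this. In one model the cash flows are i.i.d. and the fit $U=0$ is exact. The others add a stop-loss contract on a random walk whose dependence on the state is unknown to the procedure.
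\end{remark}

The next result evaluates the two rates.

\begin{theorem}\label{thm:rates}
Let $\phi$ be a Lipschitz monetary utility function with constant $K$.
\begin{itemize}
\item[(a)] $\Hout(\phi)$ is the supremum of $\sum_ip_i\log(np_i)$ over all $n$ and all gradients $p=\nabla\phi(y)$ at points $y\in\R^n$ of differentiability. In particular, $\Hout(\phi)\leq\log K$.
\item[(b)] If $\phi$ is convex, then $H(\phi)=\Hout(\phi)$. For \eqref{eq:spectral}, both equal $\int_0^1m(u)\log m(u)\,du$.
\item[(c)] $H(\phi)=0$ if and only if $\phi$ is concave.
\item[(d)] If $\phi$ is given by \eqref{eq:coc} with $R$ expected shortfall at level $\alpha\in(0,1)$, and $q=(\eta+\alpha)/(1+\eta)$, then
\begin{align*}
\kl(q,\alpha)\leq H(\phi)\leq\Hout(\phi)\leq\kl(q,\alpha)+\frac{\alpha^2}{4q}.
\end{align*}
\end{itemize}
\end{theorem}

Hence, for coherent risk measures in this class, no importance sampling scheme attains a better worst-case rate than plain out-of-sample validation. Overstatement of the value is handled by the reflected function $\widetilde\phi(Y):=-\phi(-Y)$.

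\begin{corollary}\label{cor:two}
Let $\phi$ be Lipschitz, and replace $\Delta_t(s)$ by $|\Delta_t(s)|$ in (i) and the condition in (ii) by $|V_0-U_0|>\eps$. Then parts (a)--(c) of Theorem \ref{thm:main} hold with the rate $\max\{H(\phi),H(\widetilde\phi)\}$. This rate is zero if and only if $\phi$ is the expectation.
\end{corollary}

One might hope that a sufficiently good choice of basis functions removes the exponential growth, if the value only has to be computed and not certified. Call known functions $\Phi_{t,1},\dots,\Phi_{t,N}$ on $\calS_t$, $0\leq t<T$, an \emph{accurate basis} for a model if, for each $t$, some linear combination of them is within $\eps/(32T)$ of $V_t$ at every state.

\begin{theorem}\label{thm:basis}
Let $\eps,B>0$.
\begin{itemize}
\item[(a)] Let $\phi$ be Lipschitz. Given an accurate basis, $V_0$ can be estimated to within $\eps$, with probability at least $2/3$, using $N\exp\big(T\Hout(\phi)+O(T^{2/3}\log^2T)\big)$ calls.
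\item[(b)] Let $\phi$ be given by \eqref{eq:spectral} and let $0<h<\int m\log m$. For all large $T$ there are state spaces and basis functions, with $\log N=O(\sqrt T\log T)$, such that any procedure which attains this accuracy and probability in every model for which the basis is accurate has cost at least $e^{Th}$.
\end{itemize}
\end{theorem}

For spectral risk measures, $\int m\log m$ is therefore also the minimax rate of regression Monte Carlo with subexponentially many basis functions. The estimator in (a) is not backward least squares. It chooses the coefficients for all dates together so that every observed residual is small, and we make no claim about the time this search takes. Exponential lower bounds for approximately linear value functions in risk-neutral control are given in \cite{DKWY20}.

Comparing fits with each other turns out to be much cheaper than certifying one.

\begin{theorem}\label{thm:compare}
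Let $\phi$ be Lipschitz with constant $K$. Suppose that $J$ fits are given, at least one of which satisfies $|\Delta_t(s)|\leq\eps/(8T)$ for all $t$ and $s$. Then a fit with $|U_0-V_0|\leq\eps$ can be selected, with probability at least $2/3$, using at most $JT\lceil(16KBT^2/\eps)^2\log(6JT)\rceil$ calls.
\end{theorem}

The proof follows the disagreement between two fits along a single path, as in debate protocols \cite{ICA18}. Tournaments between value functions have been used for risk-neutral problems in \cite{XJ21} and \cite{LSK26}.

\subsection{Complexity results using Value-at-Risk}

Let $\phi_\alpha$ be given by \eqref{eq:coc} with $R(Y)=F_Y^{-1}(1-\alpha)$, the left quantile, and let $V^\alpha$ be the corresponding value. This mapping is not continuous. In \cite[Theorem 2]{E21} continuity is recovered by allowing the level to move, and we relax the validation problem in the same way. For $\delta\in(0,1-\alpha)$, let $C_T^{\alpha,\delta}$ be the least cost in Definition \ref{def:valid} when the residuals in (i) are computed with $\phi_\alpha$ and the condition in (ii) is $V_0^{\alpha+\delta}>U_0+\eps$. The procedure then certifies that the reported value is sufficient, up to $\eps$, for a one-period default probability of $\alpha+\delta$. No assumption on densities is made.

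\begin{theorem}\label{thm:var}
For all $\eta,\eps,B>0$, $\alpha\in(0,1)$ and $\delta\in(0,1-\alpha)$,
\begin{align*}
\lim_{T\to\infty}\frac1T\log C_T^{\alpha,\delta}=H_{\alpha,\delta}:=\kl\Big(\frac{\eta+\alpha+\delta}{1+\eta},\frac{\delta}{1-\alpha}\Big).
\end{align*}
\end{theorem}

\begin{remark}
As $\delta\downarrow0$, $H_{\alpha,\delta}=\frac{\eta+\alpha}{1+\eta}\log(1/\delta)+O(1)$. So no finite rate is possible without a tolerance, but the factor $1/\delta$ is paid only at a fraction $(\eta+\alpha)/(1+\eta)$ of the dates. For $\eta=6\%$ and $\alpha=0.5\%$ this is about one date in sixteen.
\end{remark}

\section{Implementing the validation}\label{sec:alg}

The upper bounds in Theorems \ref{thm:main} and \ref{thm:var} are attained by Algorithm \ref{alg}. It takes a test function $\chi:\R^n\to\R$, a sampling rule $\nu(y,\lambda)\in\Sigma_n$ and a number of runs $M$. Its other parameters, which we have not optimized, are
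\begin{gather*}
n=T^7,\quad\tau=\frac{\eps}{4T},\quad\gamma=T^{-1/3},\quad b=\lceil T^{1/3}\rceil,\quad A=\log\frac n\gamma,\quad r=\frac{bA}{\gamma},\\
\calG=\gamma\Z\cap\big[\log(\eps/2)-T^{1/3}-1,\ \log(2BT)+1\big].
\end{gather*}

\begin{algorithm}
\caption{Validation algorithm}\label{alg}
\begin{algorithmic}
\FOR{each of $M$ independent runs}
\STATE{Set $s:=S_0$}
\FOR{$t=0:T-1$}
\STATE{If $b$ divides $t$, draw $\xi$ uniformly from $\calG$ and set $\lambda:=e^{\xi}/r$}
\STATE{Draw independent successors $s_1,\dots,s_n$ of $s$}
\STATE{Set $y_i:=g_{t+1}(s_i)+U_{t+1}(s_i)$, $i=1,\dots,n$}
\STATE{Record a failure if $\chi(y)-U_t(s)>\tau$}
\STATE{Set $s:=s_i$ with probability $(1-\gamma)\nu_i(y,\lambda)+\gamma/n$}
\ENDFOR
\ENDFOR
\STATE{Accept if no failure was recorded}
\end{algorithmic}
\end{algorithm}

The variable $\xi$ is a guess at the logarithm of the current error. For Theorem \ref{thm:main} we take $\chi=\phi$ and let $\nu(y,\lambda)$ minimize $G(y,\lambda,\cdot)$. With $\nu=u_n$ the guess plays no role and the procedure is out-of-sample. Note that it tests the largest residual and not a mean square. For Value-at-Risk, $\chi$ is an empirical version of $\phi_\alpha$ and $\nu$ is uniform on the successors that do not exceed the empirical capital requirement. The validator thus essentially simulates the company conditionally on surviving each period.

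Table \ref{tab} gives the rates for regulatory parameters. The two larger tolerances are comparable to the spread of the default probabilities reported in \cite[Table 3]{E21}. The figures describe growth in $T$. They are not sample sizes, since the subexponential factors in our upper bounds dominate at short horizons.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Capital requirement & Rate & Cost factor per date\\ \hline
Expected shortfall, $\alpha=1\%$ & $0.0702$ to $0.0707$ & $1.07$\\ \hline
Value-at-Risk, $\alpha=0.5\%$, $\delta=0.1\%$ & $0.198$ & $1.22$\\ \hline
Value-at-Risk, $\alpha=0.5\%$, $\delta=0.05\%$ & $0.238$ & $1.27$\\ \hline
Value-at-Risk, $\alpha=0.5\%$, $\delta=0.01\%$ & $0.335$ & $1.40$\\ \hline
\end{tabular}
\caption{Validation rates for Cost-of-Capital valuation with $\eta=6\%$, from Theorems \ref{thm:rates}(d) and \ref{thm:var}.}\label{tab}
\end{center}
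\end{table}

\section{Conclusion}\label{sec:concl}

For Lipschitz, positively homogeneous monetary utility functions, and for Cost-of-Capital valuation with Value-at-Risk and a level tolerance, we have found the exact rate at which the worst-case cost of validating a fitted value grows with the horizon. Exponential growth cannot be avoided in the regulatory examples, but it is far slower than \eqref{eq:old} suggests. For spectral risk measures the same rate governs computation from an accurate basis of subexponential size. The lower bounds treat the model as a black box, so analytic knowledge of a particular cash flow may allow cheaper certificates. We have not determined the rate for computing $V_0$ when neither a fit nor a basis is supplied.

\section{Proofs}\label{sec:proofs}

Except in the proof of Theorem \ref{thm:compare}, $T$ is assumed sufficiently large. We use the Gibbs variational formula
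\begin{align}\label{eq:gibbs}
\sum_ip_i\log\frac{p_i}{\nu_i}=\sup_{w\in\R^n}\Big\{\langle p,w\rangle-\log\sum_i\nu_ie^{w_i}\Big\},\quad p,\nu\in\Sigma_n.
\end{align}
We also use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{M90}: the empirical distribution function $\widehat F$ of $n$ independent draws from $F$ satisfies $\Vert\widehat F-F\Vert_\infty\leq\zeta$ with probability at least $1-2e^{-2n\zeta^2}$. If this holds, both laws are carried by $[-BT,BT]$ and $\phi$ is Lipschitz, then the quantile coupling gives
\begin{align}\label{eq:dkw}
|\phi(\widehat F)-\phi(F)|\leq K\int|\widehat F-F|\leq2KBT\zeta.
\end{align}

\subsection{Finding a hidden error}

The \emph{sampled tree} is the $n$-ary tree of depth $T$ whose root carries $S_0$, and in which the children $v1,\dots,vn$ of a node $v$ carry independent successors of the state at $v$. A run of Algorithm \ref{alg} has the law of a walk down this tree, with nodes generated only when they are needed. We write $g(v)$, $U(v)$, $V(v)$ for the functions of the appropriate date evaluated at the state of $v$, and set $y^U(v):=(g(vi)+U(vi))_{i=1}^n$. An internal node \emph{fails} if $\chi(y^U(v))-U(v)>\tau$.

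Put $\zeta=T^{-5/2}$. The tree is \emph{regular for} a fit $U$ if, at every internal node $v$, the empirical distribution function of $y^U(v)$ is uniformly within $\zeta$ of the conditional distribution function from which it was drawn. There are at most $n^T$ internal nodes, so for a fixed fit regularity fails with probability at most $2n^Te^{-2T^2}\leq e^{-T^2}$. This applies in particular to the fit $V$. If $\phi$ is Lipschitz and the tree is regular for $U$, then by \eqref{eq:dkw}
\begin{align}\label{eq:regular}
|\phi(y^U(v))-\phi_{t,s}(g_{t+1}+U_{t+1})|\leq\tau/2
\end{align}
at every node $v$ of depth $t<T$ with state $s$.

\begin{lemma}\label{lem:search}
Let $\psi:\R^n\to\R$ be nondecreasing and commute with the addition of constants. Suppose that, for some $h\geq0$ that stays bounded as $T\to\infty$,
\begin{align}\label{eq:onestep}
\psi(y+z)-\chi(y)\leq\lambda h+\lambda\log\sum_i\nu_i(y,\lambda)e^{z_i/\lambda}\quad\text{for all }y,z\in\R^n,\ \lambda>0.
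\end{align}
Fix a realization of the tree such that $V(v)\leq\psi(y^V(v))+\tau$ at all internal nodes, and a fit with $V_0>U_0+\eps$. Then a run on this tree visits a failing node with probability at least
\begin{align*}
\pi_T:=\Big(\frac{\eps}{4BT}\Big)^r|\calG|^{-\lceil T/b\rceil}e^{-T(h+6\gamma A)}=\exp\big(-Th-O(T^{2/3}\log^2T)\big).
\end{align*}
\end{lemma}

\begin{proof}
For $v$ of depth $t$, let $z(v):=(V(v)-U(v)-2\tau(T-t))^+$. Then $z\leq2BT$, $z=0$ at the leaves and $z>\eps/2$ at the root. Let $v$ be an internal node that does not fail and has $z(v)>0$, and write $y=y^U(v)$ and $\nu=\nu(y,\lambda)$. Since $y_i^V(v)\leq y_i+z(vi)+2\tau(T-t-1)$,
\begin{align}\label{eq:z}
z(v)\leq\psi\big(y+(z(vi))_i\big)-\chi(y)\leq\lambda h+\lambda\log\sum_i\nu_ie^{z(vi)/\lambda}.
\end{align}

We replace $z$ by a minorant $a$ whose logarithm moves slowly. Let $a=\eps/2$ at the root, and
\begin{align*}
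a(vi):=\min\{z(vi),a(v)e^{A/r}\}\,\I\{z(vi)\geq a(v)e^{-A/r}\}.
\end{align*}
Then $0\leq a\leq z$. Along a path, $a$ stays zero once it vanishes, and until then $\log a$ changes by at most $A/r=\gamma/b$ in each step. As $T\gamma/b\leq T^{1/3}$, every positive value of $a$ has its logarithm within $\gamma$ of a point of $\calG$. Call a draw of $\xi$ at the node $v$ \emph{right} if $a(v)>0$ and $|\xi-\log a(v)|\leq\gamma$. After a right draw, $|\xi-\log a|\leq2\gamma$ holds until the next draw, as long as $a>0$.

Let $\bar\nu:=(1-\gamma)\nu+\gamma u_n$. We claim that if the internal node $v$ does not fail, $a:=a(v)>0$ and $|\xi-\log a|\leq2\gamma$, then
\begin{align}\label{eq:claim}
\sum_i\bar\nu_i\Big(\frac{a(vi)}a\Big)^r\geq e^{-h-6\gamma A}.
\end{align}
If some child has $z(vi)\geq ae^{A/r}$, its term alone is at least $(\gamma/n)e^A=1$. Otherwise, let $w_i:=\max\{-A,r\log(z(vi)/a)\}\in[-A,A]$ and $\mu:=a/(\lambda r)\in[e^{-2\gamma},e^{2\gamma}]$. Using $e^x-1\leq x+x^2$ for $|x|\leq1$, together with $|\mu-1|\leq3\gamma$, $\mu\leq2$ and $A^2/r\leq\gamma A$, we get
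\begin{align*}
\frac{z(vi)-a}{\lambda}\leq r\mu(e^{w_i/r}-1)\leq\mu\Big(w_i+\frac{A^2}r\Big)\leq w_i+5\gamma A.
\end{align*}
Moreover, $e^{w_i}\leq(a(vi)/a)^r+e^{-A}$. Since $a\leq z(v)$, \eqref{eq:z} gives
\begin{align*}
e^{-h}\leq\sum_i\nu_ie^{(z(vi)-a)/\lambda}\leq e^{5\gamma A}\Big(\sum_i\nu_i\Big(\frac{a(vi)}a\Big)^r+\frac\gamma n\Big).
\end{align*}
For large $T$ we have $n\geq e^{h+5\gamma A}$. The left side of \eqref{eq:claim} is then at least $(1-\gamma)^2e^{-h-5\gamma A}$, and $(1-\gamma)^2\geq e^{-\gamma A}$. This proves the claim.

Let $v_0,\dots,v_T$ be the nodes visited. Put $Q_t:=1$ if one of $v_0,\dots,v_{t-1}$ fails, and otherwise
\begin{align*}
Q_t:=\Big(\frac{a(v_t)}{2BT}\Big)^r\I\{\text{all draws of $\xi$ at dates before $t$ were right}\}.
\end{align*}
Then $0\leq Q_t\leq1$. By \eqref{eq:claim}, the conditional expectation of $Q_{t+1}$, given the run up to its arrival at $v_t$, is at least $e^{-h-6\gamma A}Q_t$ if $b$ does not divide $t$, and at least $|\calG|^{-1}e^{-h-6\gamma A}Q_t$ if it does. Hence $\E Q_T\geq\pi_T$. As $a$ vanishes at the leaves, $Q_T$ is the indicator that a failing node was visited. The asymptotic form of $\pi_T$ follows from $A=O(\log T)$, $r=O(T^{2/3}\log T)$ and $|\calG|=O(T^{2/3})$.
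\end{proof}

\subsection{Hiding an error}

In this construction $n$ is a fixed integer. Let $\phi$ and $\psi$ be monetary utility functions, let $y\in\R^n$ and $\lambda,h>0$, and let $W$ be a random vector in $\R^n$ with finitely many values, such that
\begin{align}\label{eq:hide}
\phi(y)=0,\qquad\psi(y+\lambda W)=\lambda h\ \text{ a.s.},\qquad\E e^{W_i}\leq1\ \text{ for all }i.
\end{align}
Put $x:=Th-3\eps/\lambda$ and let $0\leq\ell<x$. Let $f$ be a $\lambda$-Lipschitz function that vanishes on $(-\infty,x-\ell]$ and satisfies $f(u)\geq\lambda(u-x)$ for all $u$. Unless stated otherwise, $\ell=0$ and $f(u)=\lambda(u-x)^+$.

Let $I_1,\dots,I_T$ be independent and uniform on $\{1,\dots,n\}$, and let $S_t=(I_1,\dots,I_t,0,\dots,0)\in\R^T$. The \emph{null model} has $L_t=y_{I_t}$. Each realization of independent copies $W^1,\dots,W^T$ of $W$ defines an \emph{alternative model}, with the same chain and
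\begin{align*}
L_t=y_{I_t}+f(X_t)-f(X_{t-1}),\qquad X_t:=\sum_{k=1}^tW^k_{I_k}.
\end{align*}
All these cash flows are bounded by $B_0:=\Vert y\Vert_\infty+\lambda\max\Vert W\Vert_\infty$.

\begin{lemma}\label{lem:hide}
In the null model, the $\phi$-value functions vanish. In every alternative model, the initial $\psi$-value is at least $3\eps$. Suppose that a procedure gives a certain answer with probability at least $2/3$ in the null model and at most $1/3$ in every alternative model. Then its cost is at least $e^{x-\ell}/6$. For out-of-sample procedures, the last condition in \eqref{eq:hide} can be weakened to $n^{-1}\sum_i\E e^{W_i}\leq1$.
\end{lemma}

\begin{proof}
The first statement follows from $\phi(y)=0$. In an alternative model, the $\psi$-values satisfy
\begin{align*}
V_t+f(X_t)\geq\lambda\big(X_t-x+(T-t)h\big).
\end{align*}
Indeed, this holds for $t=T$, and if it holds at $t+1$, then
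\begin{align*}
V_t+f(X_t)&=\psi_t\big(y_{I_{t+1}}+V_{t+1}+f(X_{t+1})\big)\\
&\geq\psi(y+\lambda W^{t+1})+\lambda\big(X_t-x+(T-t-1)h\big).
\end{align*}
Since $f(0)=0$, we obtain $V_0\geq\lambda(Th-x)=3\eps$.

Run the procedure in the null model and in the random alternative model, with the same internal randomness and the same simulated successors. The two executions agree until a call returns different cash flows. The states called in the null model are independent of $W^1,\dots,W^T$. At a fixed state of date $t$, the cash flows differ only if $X_t$ or $X_{t-1}$ exceeds $x-\ell$. By \eqref{eq:hide}, $\E e^{X_t}\leq1$ and $\E e^{X_{t-1}}\leq1$, so this has probability at most $2e^{-(x-\ell)}$. A procedure of cost $C$ must therefore have $2Ce^{-(x-\ell)}\geq1/3$.

For an out-of-sample procedure, each state called at date $t$ has the law of $S_t$. Averaging over this state as well, the weaker condition gives the same two moment bounds.
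\end{proof}

\subsection{Proofs of the results in Section \ref{sec:results}}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
(a) A gradient of $\phi$ on $\R^n$ is a probability vector with entries at most $K/n$. Hence the supremum $h^*$ in the statement is at most $\log K$. Letting $\lambda\downarrow0$ at a point of differentiability and using \eqref{eq:gibbs} gives $\Hout\geq h^*$. Conversely, fix $\lambda$ and $w$. By the theorems of Rademacher and Fubini, and \eqref{eq:gibbs}, almost every $y$ satisfies
\begin{align*}
\frac{\phi(y+\lambda w)-\phi(y)}\lambda=\int_0^1\langle\nabla\phi(y+\theta\lambda w),w\rangle\,d\theta\leq h^*+\log\Big(\frac1n\sum_ie^{w_i}\Big).
\end{align*}
By continuity, the inequality between the outer terms holds for every $y$.

(b) The function $G(0,\lambda,\cdot)$ is convex and invariant under permutations, so it is minimized at $u_n$. Thus, for every $\phi$,
\begin{align}\label{eq:zero}
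H(\phi)\geq G(0,\lambda,u_n).
\end{align}
If $\phi$ is convex and $p$ is one of its gradients, there is a constant $c$ with $\phi(z)\geq\langle p,z\rangle-c$ for all $z\in\R^n$. So $G(0,\lambda,u_n)\geq\sum_ip_i\log(np_i)-c/\lambda$. Letting $\lambda\to\infty$ and using (a) gives $H\geq\Hout$.

The mapping \eqref{eq:spectral} is convex, and its gradients on $\R^n$ are the permutations of the vector with entries $p_i=\int_{(i-1)/n}^{i/n}m$. By Jensen's inequality, $\sum_ip_i\log(np_i)\leq\int m\log m$. The left side tends to the right side as $n\to\infty$, by bounded convergence.

(c) If $\phi$ is concave, it has a supergradient $\nu\in\Sigma_n$ at each $y$, and $G(y,\lambda,\nu)\leq0$ by Jensen's inequality. Conversely, let $H=0$ and fix $y$. For every $\lambda$ there is $\nu^\lambda\in\Sigma_n$ with
\begin{align*}
\phi(y+z)-\phi(y)\leq\lambda\log\sum_i\nu_i^\lambda e^{z_i/\lambda}\quad\text{for all }z.
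\end{align*}
Along a sequence $\lambda\to\infty$ with $\nu^\lambda\to\nu$, the right side tends to $\langle\nu,z\rangle$. Hence $\phi$ is concave on every $\R^n$. The joint law of two bounded random variables can be approximated in Wasserstein distance by empirical laws, so the Lipschitz property gives concavity in general.

(d) Let $j=\lceil\alpha n\rceil$, and let $w$ have $j$ coordinates equal to $c\geq0$ and the others equal to $0$. Then $R(w)=c$ and $\phi(w)=(1-\kappa+\kappa j/n)c$. Optimizing over $c$ in \eqref{eq:zero} gives $H\geq\kl(1-\kappa+\kappa j/n,j/n)$, which tends to $\kl(q,\alpha)$.

For the upper bound, let $\theta$ be the fraction of coordinates of $y$ that are at most $R(y)$. Then $\theta\geq1-\alpha$ and $\phi(y)=\int_0^1F_y^{-1}(u)D(u)\,du$, where
\begin{align*}
D(u)=\kappa\I\{u\leq\theta\}+\frac{1-\kappa\theta}{\alpha}\I\{u>1-\alpha\}.
\end{align*}
Thus $\phi$ is piecewise linear on $\R^n$, and each gradient is a permutation of $(\int_{(i-1)/n}^{i/n}D)_i$ for such a $D$. By (a) and Jensen's inequality it suffices to bound $\int D\log D$. On $(0,1-\alpha)$ we have $D=\kappa=(1-q)/(1-\alpha)$. On $(1-\alpha,1)$, $D$ has average $\bar D=q/\alpha$ and takes values in an interval of length $\kappa$. Hence
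\begin{align*}
\int_0^1D\log D-\kl(q,\alpha)=\int_{1-\alpha}^1D\log\frac D{\bar D}\leq\int_{1-\alpha}^1\frac{(D-\bar D)^2}{\bar D}\leq\frac{\alpha^2}{4q}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Run Algorithm \ref{alg} with $\chi=\phi$ and a minimizer $\nu(y,\lambda)$ of $G(y,\lambda,\cdot)$. Then \eqref{eq:onestep} holds with $\psi=\phi$ and $h=H$, which is finite by Theorem \ref{thm:rates}(a). Take $M=\lceil T/\pi_T\rceil$. The cost $MTn$ is as stated.

If all residuals are at most $\eps/(8T)=\tau/2$, then by \eqref{eq:regular} no node fails in a tree that is regular for $U$. So the probability of rejection is at most $Me^{-T^2}\to0$. If $V_0>U_0+\eps$, then by \eqref{eq:regular} Lemma \ref{lem:search} applies to every tree that is regular for $V$. Each run records a failure with probability at least $\pi_T/2$, so the probability of acceptance is at most $e^{-T/2}$.

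(b) Choose $n$, $y$ and $\lambda$ with $\min_\nu G(y,\lambda,\nu)>h$. By translation we may assume that $\phi(y)=0$. The expression maximized in the definition of $G$ is unchanged when a constant is added to $w$. Therefore, for every $\nu\in\Sigma_n$ there is $w$ with
\begin{align*}
\phi(y+\lambda w)=\lambda h\quad\text{and}\quad\sum_i\nu_ie^{w_i}<1.
\end{align*}
The inequality is an open condition on $\nu$, so finitely many vectors $w^1,\dots,w^k$ serve all $\nu\in\Sigma_n$. The minimax theorem for the matrix $(e^{w^j_i})_{i,j}$ yields a random vector $W$ with values among them such that $\E e^{W_i}\leq1$ for every $i$. This is \eqref{eq:hide} with $\psi=\phi$. The fit $U=0$ must be accepted in the null model and rejected in every alternative model. By Lemma \ref{lem:hide}, $C_T\geq e^{Th-3\eps/\lambda}/6$ for $B\geq B_0$.

(c) If $\phi$ is positively homogeneous, multiplying $y$ and $\lambda$ by the same positive number preserves \eqref{eq:hide}. So $B_0$ can be made smaller than any given $B$, and the claim follows from (a) and (b). If $H=0$ we use instead that $C_T\geq1$, as the constant cash flows $0$ and $B$ must be distinguished.

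For out-of-sample procedures, take $\nu=u_n$ and $h=\Hout$ in (a). Each run then consists of a path of $S$ with $n-1$ further successors at each date. In (b), the inequality $G(y,\lambda,u_n)>h$ provides a deterministic $W$ satisfying the weaker condition of Lemma \ref{lem:hide}. The proof of (c) is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The $\widetilde\phi$-value of $-L$ is $-V$. For the upper bound, apply the procedure above to $(\phi,L,U)$ and to $(\widetilde\phi,-L,-U)$, and accept if both accept. Their error probabilities tend to zero. Both lower bounds apply, since the fit in the null model is exact. By Theorem \ref{thm:rates}(c), the rate vanishes exactly when $\phi$ is concave and convex. On each $\R^n$ such a function is affine and symmetric, hence the mean, and the Lipschitz property extends this to all bounded laws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
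(a) For coefficients $\beta=(\beta_t)_{t<T}$, define a fit $U^\beta$ by rounding $\sum_k\beta_{t,k}\Phi_{t,k}$ down to a multiple of $\tau/8$ and truncating to $[-B(T-t),B(T-t)]$. Make $M$ independent uniform walks on a single sampled tree. Output $U_0^\beta$ for any $\beta$ such that
\begin{align}\label{eq:feasible}
|\phi(y^{U^\beta}(v))-U^\beta(v)|\leq\tau
\end{align}
at all internal nodes visited.

Condition on a tree that is regular for $V$. As the basis is accurate, some $U^\beta$ is uniformly within $\tau/4$ of $V$. By \eqref{eq:regular} for $V$, it satisfies \eqref{eq:feasible} everywhere. The restriction of $U^\beta$ to the nodes of depth $t$ is determined by which of $k=O(n^TT^2)$ closed half-spaces in $\R^N$ contain $\beta_t$, and there are at most $(k+1)^N$ possibilities. Hence the number of distinct restrictions to the tree is at most $\exp(O(NT^2\log T))$.

Since $\nabla\widetilde\phi(y)=\nabla\phi(-y)$, we have $\Hout(\widetilde\phi)=\Hout(\phi)$. Suppose that $|U^\beta_0-V_0|>\eps$. Apply Lemma \ref{lem:search} with $\nu=u_n$ and $h=\Hout$, either to $(\phi,L,U^\beta)$ or to $(\widetilde\phi,-L,-U^\beta)$. It shows that this fit satisfies \eqref{eq:feasible} along all walks with probability at most $e^{-M\pi_T}$. A union bound with $M=\lceil NT^3/\pi_T\rceil$ completes the proof.

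(b) Let $h<h'<\int m\log m$. Choose a fixed $n$ such that the weights $p_i=\int_{(i-1)/n}^{i/n}m$ satisfy $\sum_ip_i\log(np_i)>h'$. By \eqref{eq:gibbs}, rearrangement and translation, there is $w$ with $w_1\leq\dots\leq w_n$, $\phi(w)=\langle p,w\rangle=h'$ and $n^{-1}\sum_ie^{w_i}\leq1$. Let $W$ be a uniformly random permutation of $w$, let $y=0$, and choose $\lambda$ with $\lambda\Vert w\Vert_\infty\leq B$. Then \eqref{eq:hide} holds with $\psi=\phi$ and $h'$ in place of $h$.

Let $f_0$ be the convolution of $u\mapsto u^+$ with a smooth symmetric probability density supported in $[-1,1]$. Use the construction preceding Lemma \ref{lem:hide} with $\ell=T^{9/10}$ and $f(u)=\lambda\ell f_0((u-x)/\ell)$. An estimate of $V_0$ to within $\eps$ distinguishes the null model from the alternatives, so its cost is at least $e^{Th'-3\eps/\lambda-\ell}/6\geq e^{Th}$.

It remains to find one basis that is accurate for all these models. For nondecreasing $F$ we have $\phi((F(u+W_i))_i)=\sum_ip_iF(u+w_i)$. By backward induction, in every alternative model $V_t=F_t(X_t)-f(X_t)$, where $F_t$ is a convex combination of translates of $f$. The sixth derivative of $F_t-f$ is $O(\ell^{-5})$, and $|X_t|\leq T\Vert w\Vert_\infty$. Jackson's theorem (see \cite[Chapter 7]{DL93}) states that a $C^6$ function $F$ on $[-a,a]$ is uniformly within $C(a/k)^6\Vert F^{(6)}\Vert_\infty$ of a polynomial of degree $k\geq6$. With $k=\lceil\sqrt T\rceil$ the error is $O(T^3\ell^{-5})=O(T^{-3/2})$, which is below $\eps/(32T)$.

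A polynomial of degree $k$ in $X_t$ is a linear combination of products of at most $k$ of the indicators $\I\{I_j=i\}$, $j\leq t$. These products do not depend on $W^1,\dots,W^T$, and their number is at most $(nT+1)^k=\exp(O(\sqrt T\log T))$. They are also accurate for the null model, where $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Let $\tau=\eps/(4T)$, $\zeta=\eps/(16KBT^2)$ and $n=\lceil\zeta^{-2}\log(6JT)\rceil$. As long as two remaining fits satisfy $U_0-U_0'>\eps/2$, perform the following walk from $S_0$. At the current state $s$, draw $n$ successors and form the vectors $y$ and $y'$ for the two fits, as in Algorithm \ref{alg}. If $|\phi(y)-U_t(s)|>\tau$, discard $U$ and stop, and likewise for $U'$. Otherwise move to a successor at which $U_{t+1}-U'_{t+1}$ is largest.

Since $\phi(y)-\phi(y')\leq\max_i(y_i-y'_i)$, the difference $U-U'$ decreases by at most $2\tau$ in each move. It starts above $2T\tau$ and vanishes at date $T$. So every walk discards a fit, and at most $JT$ states are examined in total.

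Consider the fit with $|\Delta_t|\leq\tau/2$. By \eqref{eq:dkw}, it is discarded with probability at most $2JTe^{-2n\zeta^2}\leq1/3$. By monotonicity and backward induction, its initial value is within $T\tau/2=\eps/8$ of $V_0$. If it remains, then every remaining fit has its initial value within $\eps/2+\eps/8$ of $V_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For $y\in\R^n$ with order statistics $y_{(1)}\leq\dots\leq y_{(n)}$, let
\begin{align*}
\phi^{(j)}(y):=y_{(j)}-\frac\kappa n\sum_i(y_{(j)}-y_i)^+=\Big(1-\kappa\frac{j-1}n\Big)y_{(j)}+\frac\kappa n\sum_{i<j}y_{(i)}.
\end{align*}
For $k\leq j$, let $p^*\in\Sigma_j$ have its first $k-1$ entries equal to $\kappa/n$ and the remaining mass spread evenly over the other entries. All its entries are at least $\kappa/n$, and
\begin{align}\label{eq:hjk}
h_{j,k}:=\sum_ip^*_i\log(jp^*_i)=\kl\Big(1-\kappa\frac{k-1}n,\frac{j-k+1}j\Big).
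\end{align}
This tends to $H_{\alpha,\delta}$ if $n\to\infty$, $j/n\to1-\alpha$ and $k/n\to1-\alpha-\delta$.

\emph{Upper bound.} Take $n=T^7$, $\zeta=T^{-5/2}$, $j=\lfloor n(1-\alpha-\zeta)\rfloor$ and $k=\lceil n(1-\alpha-\delta+\zeta)\rceil$. Put $\chi=\phi^{(j)}$ and $\psi=\phi^{(k)}$. Let $\nu(y,\lambda)$ be uniform on a set $\calA$ of indices of the $j$ smallest coordinates of $y$.

Given $z\in\R^n$, place the entries of $p^*$ on $\calA$ in increasing order of $y_i+z_i$, and call the resulting vector $p\in\Sigma_n$. The $i$th smallest coordinate of $y+z$ is at most its $i$th smallest coordinate within $\calA$, so $\psi(y+z)\leq\langle p,y+z\rangle$. Also,
\begin{align*}
\langle p,y\rangle=y_{(j)}-\sum_{i\in\calA}p_i(y_{(j)}-y_i)\leq\chi(y).
\end{align*}
Hence $\psi(y+z)-\chi(y)\leq\langle p,z\rangle$, and \eqref{eq:gibbs} gives \eqref{eq:onestep} with $h=h_{j,k}$.

Suppose that the empirical distribution function $\widehat F$ of $y$ is uniformly within $\zeta$ of $F$, and that both laws are carried by $[-BT,BT]$. Then $y_{(j)}\leq F^{-1}(1-\alpha)$ and $F^{-1}(1-\alpha-\delta)\leq y_{(k)}$. The function $c\mapsto c-\kappa\int_{-\infty}^cF$ is increasing, and it changes by at most $2BT\zeta\leq\tau/2$ when $F$ is replaced by $\widehat F$. Therefore
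\begin{align*}
\chi(y)\leq\phi_\alpha(F)+\tau/2,\qquad\phi_{\alpha+\delta}(F)\leq\psi(y)+\tau/2.
\end{align*}
By the first inequality, a fit satisfying (i) has no failing node in a tree that is regular for it. By the second, Lemma \ref{lem:search} applies with $V=V^{\alpha+\delta}$ to every tree that is regular for $V^{\alpha+\delta}$. As in the proof of Theorem \ref{thm:main}(a), we obtain $C_T^{\alpha,\delta}\leq\exp(TH_{\alpha,\delta}+o(T))$.

\emph{Lower bound.} Fix a large $n$, and put $j=\lceil n(1-\alpha)\rceil$ and $k=\lceil n(1-\alpha-\delta)\rceil$. On $\R^n$ we then have $\phi_\alpha=\phi^{(j)}$ and $\phi_{\alpha+\delta}=\phi^{(k)}$. Let $(W_1,\dots,W_j)$ be a uniformly random permutation of $(\log(jp_i^*))_{i\leq j}$, and let $W_i=0$ for $i>j$. Let $y_i=0$ for $i\leq j$ and $y_i=\lambda\log j$ for $i>j$.

Then $\phi_\alpha(y)=0$ and $\E e^{W_i}=1$ for all $i$. The first $j$ coordinates of $y+\lambda W$ are its smallest, and its $k$th through $j$th order statistics coincide. Hence $\phi_{\alpha+\delta}(y+\lambda W)=\lambda h_{j,k}$. This is \eqref{eq:hide} with $\phi=\phi_\alpha$, $\psi=\phi_{\alpha+\delta}$ and $h=h_{j,k}>0$, and $B_0\leq B$ if $\lambda$ is small. Lemma \ref{lem:hide}, applied to the fit $U=0$, gives $\liminf_TT^{-1}\log C_T^{\alpha,\delta}\geq h_{j,k}$. Letting $n\to\infty$ in \eqref{eq:hjk} completes the proof.
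\end{proof}

\end{document}
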